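# Noise and Oblivious Edits Can Defeat Database Matching: The Order of the Zero-Capacity Threshold for I.I.D. Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy copy of a user's time series can normally be linked to the original once the series is long enough. Column repetitions shared by all users are known not to prevent this when seeds are available. This paper asks whether any data-independent synchronization errors can. We consider databases with i.i.d. entries from a finite alphabet. Each row of length $n$ undergoes at most $\eta n$ deletions, replications and dummy insertions, chosen independently of the data, followed by memoryless noise $p_{Y|X}$. We show that the matching capacity vanishes at a threshold of order $I(X;Y)\asymp\eta/\log(1/\eta)$. The constants depend only on the smallest input and output letter probabilities and the largest number of copies. Above the threshold, one seedless scheme matches exponentially many users under all edit patterns. Below it, an explicit random pattern, drawn independently for each row, drives the *total* mutual information between a row and its published version to zero. Not even two users can then be told apart, although a $1-\eta$ fraction of the entries is published in order through a channel that may carry positive information per entry. Dummies are essential: with deletions and boundedly many copies alone, the capacity is positive whenever $\eta<1$ and $I(X;Y)>0$.

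## I. Introduction

Removing names from personal records does not make them anonymous, because an attacker can match them against correlated records whose owners are known [1], [2]. Adding noise, or *obfuscation*, slows this attack. For time-indexed data, however, evidence accumulates with every published sample. Guarantees of perfect privacy, such as those of Takbiri *et al.* [3], therefore rely on a growing crowd of users.

In [4], Cullina *et al.* gave information-theoretic conditions for matching two correlated databases. In [5], Shirani *et al.* showed that about $2^{nI(X;Y)}$ users can be matched from $n$ noisy i.i.d. attributes. In [6], Bakirtas and Erkip combined obfuscation with synchronization errors. They proved that when all rows share a random pattern of deletions and replications, and enough seeds are available, the matching capacity is $I(X;Y^S,S)$, just as if the pattern were public. They later reduced the seed size, bounded the capacity when rows have independent patterns [7], and removed the need to know the distributions [8].

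Independent patterns make matching resemble decoding a random code over a deletion channel. In [9], Jeong and Pernice proved that uniformly random codes have positive rate for every i.i.d. deletion probability below one. A cubic lower bound on the rate, which also allows memoryless noise, is given in [10]. In these models as well, a long enough series identifies its owner. An editor who *looks at the data* can imitate an independent sequence, as has been shown for chaff in network flows [11]. This leaves the question of whether *oblivious* edits [12], which are chosen independently of the data like the patterns of [6], can ever stop the accumulation of evidence.

In this paper, we show that they can, and we determine the required fraction of edits up to a constant factor. We keep the i.i.d. database, bounded replication and memoryless noise of [6], with letter probabilities bounded below. We let the publisher design the law of the patterns, vary them between rows, and insert dummy entries. The capacity then vanishes when $I(X;Y)$ falls below the order $\eta/\log(1/\eta)$, and it is positive above that order. In the zero-capacity regime the unnormalized mutual information tends to zero. We also show that repetitions without dummies never reach this regime.

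Several of our tools have precedents. The matching statistic adapts scale-weighted statistics used for detecting paths [13], [14] and for directed polymers [15]. Our random clock is in the spirit of the unpredictable paths of [16], [17], which were used for detection lower bounds in [13]. An input-independent multiscale edit channel also appears in [18], in the study of pseudorandom codes. The main new ingredient is a hierarchy of biased dummies that hides the statistics a clock cannot hide. We analyze it with the integration by parts behind the van Trees inequality [19] and an iteration modeled on KAM theory [20].

Section II formulates the problem. Section III states the results and proves them, first achievability and then the converse. Section IV concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and take logarithms in base 2. For a random variable, $\|F\|^2=\mathbb E F^2$. For a set $J$, $V_J=\prod_{j\in J}V_j$. The order $\preceq$ is the positive semidefinite order. Auxiliary symbols in Sections III-A and III-B are local to those sections.

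## II. Problem Formulation

The following definitions extend those of [6], [7].

**Definition 1 (Unlabeled Database and Noise).** The *unlabeled database* $\mathbf D^{(1)}$ is an $m_n\times n$ matrix of i.i.d. entries with law $p_X$ on a finite alphabet $\mathfrak X$. The *noise* is a channel $p_{Y|X}$ with a finite output alphabet and output law $p_Y$. We assume that $p_X(x)\ge b$ and $p_Y(y)\ge b$ for all letters, where $b>0$.

**Definition 2 (Edit Pattern).** Fix $s_{\max}\ge1$. An *edit pattern* consists of repetition numbers $S_1,\dots,S_n\in\{0,\dots,s_{\max}\}$ and $n+1$ possibly empty words over $\mathfrak X$. It replaces entry $i$ of a row by a run of $S_i$ copies, and places the words before, between and after these runs. The letters of the words are *dummies*, and the other symbols are *genuine*. The *cost* of the pattern is $\sum_i|S_i-1|$ plus the number of dummies. The pattern is *$\eta$-admissible* if its cost is at most $\eta n$.

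**Definition 3 (Labeled Edited Database and Seeds).** Each row of $\mathbf D^{(1)}$ is edited by an $\eta$-admissible pattern. Every resulting symbol, dummy or genuine, then passes independently through $p_{Y|X}$. The output of row $i$ becomes row $\Theta_n(i)$ of $\mathbf D^{(2)}$, where $\Theta_n$ is an independent uniform permutation. *Seeds* are additional, correctly matched row pairs generated in the same way. The patterns of all rows and seeds may have any joint law, but are independent of the entries, the noise and $\Theta_n$.

We write $X^n$ for a row and $Y^K$ for its published version. A repetition pattern shared by all rows, as in [6], is allowed whenever it is admissible.

**Definition 4 (Successful Matching Scheme).** A *matching scheme* is a possibly randomized map from the databases and seeds to an estimate $\hat\Theta_n$. It may use all the distributions, but not the realized patterns. It is *successful* if $\Pr(\hat\Theta_n(J)\neq\Theta_n(J))\to0$ for $J$ uniform on $[m_n]$.

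**Definition 5 (Matching Capacity).** A growth rate $R=\lim\frac1n\log m_n$ is *achievable* if a successful scheme exists for every choice of the pattern laws. The *matching capacity* $C(\eta)$ is the supremum of the achievable rates, or zero if there are none. The capacity $C_{\rm rep}(\eta)$ is defined in the same way for patterns without dummies.

The results below hold for any number of seeds, so we omit that number from the notation.

## III. Main Result

**Theorem 1 (Zero-Capacity Threshold).** *There are constants $c_1,c_2>0$, depending only on $b$ and $s_{\max}$, such that the following hold for $0<\eta\le1/2$.*

*(a) If $I(X;Y)\ge c_1\eta/\log(1/\eta)$, then $C(\eta)>0$. A positive rate is achieved by a single seedless scheme for all admissible patterns.*

*(b) If $I(X;Y)\le c_2\eta/\log(1/\eta)$, then for all large $n$ there is a law on $\eta$-admissible patterns, not depending on the noise except through $b$, under which*
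$$I(X^n;Y^K)\le\frac1{\log n}.\tag{1}$$
*If all rows and seeds draw their patterns independently from this law, then for every $m_n$ and every scheme,*
$$\Pr\big(\hat\Theta_n(J)=\Theta_n(J)\big)\le\frac1{m_n}+\frac4{\sqrt{\log n}}.\tag{2}$$
*In particular, $C(\eta)=0$.*

**Theorem 2 (Repetitions Alone Do Not Suffice).** *If $I(X;Y)>0$ and $0<\eta<1$, then $C_{\rm rep}(\eta)>0$, even without seeds.*

**Remark 1 (Value of the Pattern).** Someone who knows the pattern obtains at least $(1-\eta)nI(X;Y)$ bits about a row. In [6], hiding the pattern does not change the capacity. In Theorem 1(b), it reduces this linear amount of information to $o(1)$.

**Remark 2 (Randomized Response and Random Codes).** For uniform bits flipped with probability $1/2-\epsilon$, we have $I(X;Y)\asymp\epsilon^2$. The fraction of edits that is necessary and sufficient for zero capacity is thus of order $\epsilon^2\log(1/\epsilon)$ as $\epsilon\to0$. Reading rows as codewords, this is also the zero-rate threshold of a uniformly random codebook that is independent of the edits. Part (b) makes no claim about designed codes.

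It suffices to prove Theorem 1 for $\eta$ below a constant depending on $b$ and $s_{\max}$. For larger $\eta$, part (a) becomes vacuous on increasing $c_1$, because $I(X;Y)\le\log(1/b)$. Part (b) follows by using a smaller budget and decreasing $c_2$.

Let $\chi^2=\chi^2(p_{X,Y}\|p_Xp_Y)$. Jensen's inequality, and Pinsker's inequality applied to $p_{X|Y=y}$, give
$$\tfrac12I(X;Y)\le\chi^2\le\tfrac2bI(X;Y).\tag{3}$$

Sections III-A and III-B prove Theorems 1(a) and 2. Sections III-C and III-D develop the clock and the dummies. Section III-E combines them at one scale, and Section III-F iterates the construction to prove Theorem 1(b).

### A. Detecting Aligned Positions Without Seeds

We first reduce both rows to random signs. Let $(x_0,y_0)$ attain $\Delta=\max_{x,y}|p_{Y|X}(y|x)-p_Y(y)|$. For $t\in(0,1]$, map each letter independently to a sign so that
$$\mathbb E[U|X]=\tfrac12\big(\mathbf 1_{X=x_0}-p_X(x_0)\big),\qquad\mathbb E[V|Y]=\pm\tfrac t2\big(\mathbf 1_{Y=y_0}-p_Y(y_0)\big).$$
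Both signs are centered. For one choice of $\pm$, their correlation is $\rho=t\,p_X(x_0)\Delta/4$. Since $\chi^2\le\Delta^2/b^2$, (3) shows that we can attain any
$$0<\rho\le b^2\sqrt{I(X;Y)}/6.\tag{4}$$
The sign produced by a fixed dummy has mean at most $t\Delta/2\le2\rho/b$ in absolute value.

Put $\theta=\eta/(1-\eta)$. Choose integers $q\ge1$ and $\ell_+\ge\ell_-\ge\max(s_{\max},1/\theta)$, and set
$$H=\sum_{t=\ell_-}^{\ell_+}\frac1t,\qquad w=\lceil(1+20\theta)q\ell_+\rceil,\qquad\kappa(a,t)=\frac{e^{-|a-t|/(\theta t)}}{Ht}.$$
The kernel $\kappa$ is defined this way for integers $a\ge1$ and $\ell_-\le t\le\ell_+$, and is zero otherwise. It satisfies
$$\sum_{a,t}\kappa(a,t)^2\le\sum_t\frac{1+\theta t}{H^2t^2}\le\frac{2\theta}H.\tag{5}$$

For sign sequences $U^n,V^K$ and a pair $(i_0,j_0)\in[n]\times[K]$, define
$$T(i_0,j_0)=\sum\prod_{s=1}^q\kappa(i_s-i_{s-1},j_s-j_{s-1})\,U_{i_s}V_{j_s}.$$
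The sum is over increasing chains with $i_q\le\min(n,i_0+w)$ and $j_q\le K$. Let $\Sigma(i_0,j_0)$ be the sum of the squared coefficients of $T$ as a polynomial in $U^n$. It depends only on $V^K$. Set
$$\lambda=4^{-s_{\max}-1},\quad p=(\lambda/18)^{2q},\quad\mu=\tfrac14(e^{-20}\rho)^q,\quad v=e\,(4s_{\max}\theta/H)^q.$$
We call $(i_0,j_0)$ a *hit* if $|T|\ge\mu$ and $\Sigma\le v/p$. For a genuine output position $j$, let $\tau(j)$ be the index of its source entry.

**Lemma 1 (Hits on a Matching Pair).** *Fix an admissible pattern. Suppose that it has no dummies, or that*
$$40\theta(q+1)\le1,\qquad80\,\theta q\ell_+\rho^2\le b^2.\tag{6}$$
*For a matching pair of rows and all large $n$, uniformly in the pattern, there are at least $K/4$ genuine positions $j$ for which $(\tau(j),j)$ is a hit with probability at least $p$.*

*Proof.* Give each output position $u$ a charge $\zeta_u$. A dummy, or a copy other than the first, has charge 1. A first copy is charged the number of entries deleted since the previous retained entry. The total charge is at most $\eta n\le\theta K$. For genuine $j<j'$,
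$$|\tau(j')-\tau(j)-(j'-j)|\le\sum_{j<u\le j'}\zeta_u.\tag{7}$$

Draw $j_0$ uniformly from $[K-q\ell_+]$, which has at least $K/2$ elements for large $n$. Draw independent lags $t_s\in[\ell_-,\ell_+]$ with probabilities $1/(Ht)$, and put $j_s=j_{s-1}+t_s$. For each fixed $0\le a\le q\ell_+$, we have $\mathbb E\zeta_{j_0+a}\le2\theta$. By Markov's inequality and the union bound, the following events fail with probabilities at most $1/10$, $1/10$ and $1/20$, respectively:

1. $\sum_s(\theta t_s)^{-1}\sum_{j_{s-1}<u\le j_s}\zeta_u\le20q$.
2. The interval $(j_0,j_0+q\ell_+]$ contains at most $20\theta q\ell_+$ dummies.
3. All of $j_0,\dots,j_q$ are genuine.

Hence, for at least half of the values of $j_0$, the three events hold together with conditional probability at least $1/2$. Fix such a $j_0$ and put $i_0=\tau(j_0)$.

A monomial $U_IV_J$ with $|I|=|J|=q$ has mean zero unless every element of $I$ is the source of an element of $J$. In that case its mean is $\rho^q$. By (7), a chain satisfying events 1 and 3 has $\tau(j_q)\le i_0+w$, and the product of its exponential factors is at least $e^{-20q}$. Its sources are distinct because $\ell_-\ge s_{\max}$. Therefore $\mathbb ET\ge2\mu$.

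Group each $U_i$ with the signs of the copies of entry $i$, and let each dummy sign form its own group. The groups are independent, and every outcome of a group has probability at least $\lambda$. For such variables, hypercontractivity [21, Ch. 10] states that a sum $F$ of functions of at most $k$ variables each satisfies $\mathbb EF^4\le(9/\lambda)^k(\mathbb EF^2)^2$. With $k=2q$, the Paley–Zygmund inequality gives
$$\Pr(|T|\ge\mu)\ge\Pr\big(T^2\ge\tfrac14\mathbb ET^2\big)\ge\tfrac9{16}(\lambda/9)^{2q}\ge2p.$$

It remains to show $\mathbb E\Sigma\le v$, since then $\Pr(\Sigma>v/p)\le p$. Each coefficient of $T$ as a polynomial in $U^n$ has the form $\sum_Jc_JV_J$, where $|J|=q$ and $J$ meets each group at most once. Write $V_j=\beta_j+V'_j$ with $V'_j$ centered. Only dummies have $\beta_j\ne0$, so event 2 and (6) give $\sum\beta_j^2\le1$ over the window.

The coefficient of $V'_A$ is $d_A=\sum_{J\supseteq A}c_J\beta_{J\setminus A}$. By Cauchy–Schwarz,
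$$d_A^2\le\prod_j(1+\beta_j^2)\sum_{J\supseteq A}c_J^2\le e\sum_{J\supseteq A}c_J^2.$$
Moreover, $\mathbb E[V'_AV'_{A'}]$ has absolute value at most 1, and vanishes unless $A$ and $A'$ meet the same groups. There are at most $s_{\max}^q$ such $A'$ for each $A$. Thus
$$\mathbb E\Big(\sum_Jc_JV_J\Big)^2\le s_{\max}^q\sum_Ad_A^2\le e(2s_{\max})^q\sum_Jc_J^2.$$
Summing over the coefficients and using (5) gives $\mathbb E\Sigma\le v$. ∎

### B. Row Matching Scheme and Achievability

*Proof of Theorems 1(a) and 2.* Let $R_0=p(1-\eta)/(5s_{\max}w)$ and $r=\lceil R_0n\rceil$. The scheme has three steps.

1. Convert all rows to signs.
2. Accept a pair of rows if it has $r$ hits $(i_1,j_1),\dots,(i_r,j_r)$ with $i_{s+1}\ge i_s+w$ and $j_{s+1}>j_s$.
3. Match each row of $\mathbf D^{(1)}$ to the row of $\mathbf D^{(2)}$ with which it is accepted, if there is exactly one.

Condition on all the patterns. For a matching pair, consider the hit indicators from Lemma 1. Each depends on boundedly many independent groups, and each group affects boundedly many indicators. Their sum therefore has variance $O(n)$, and exceeds $p(1-\eta)n/5$ with probability $1-O(1/n)$. Select hits greedily from the left. Each selection uses up at most $s_{\max}w$ hits, so the pair is accepted.

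For a non-matching pair, condition also on $V^K$. The $U_i$ are independent uniform signs, so $\mathbb E[T^2|V^K]=\Sigma$. Each hit has probability at most $v/(p\mu^2)$, and hits spaced as in Step 2 are independent. Since $K\le2n$, the acceptance probability is at most
$$\binom nr\binom Kr\Big(\frac v{p\mu^2}\Big)^r\le\left[800e^3\Big(\frac{s_{\max}w}{1-\eta}\Big)^2\Big(\frac{c_3\theta}{H\rho^2}\Big)^q\right]^r,$$
where $c_3=4s_{\max}e^{40}(18/\lambda)^6$. This is at most $2^{-r}$ provided that
$$H\rho^2\ge64c_3\theta,\qquad8^q\ge\frac{180\,s_{\max}w}{1-\eta}.\tag{8}$$
A union bound over the rows then shows that every $R<R_0$ is achievable.

For Theorem 2, fix any $\rho$ satisfying (4) and any allowed $\ell_-$. Choose $\ell_+$ large enough for the first condition in (8), and then $q$ large enough for the second. Condition (6) is not needed.

For Theorem 1(a), let $\eta$ be small and take
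$$\ell_-=\lceil\theta^{-1}\rceil,\quad\ell_+=\lceil\theta^{-3/2}\rceil,\quad q=\lceil\log(1/\theta)\rceil,\quad\rho^2=64c_3\theta/H.$$
Then $H\asymp\log(1/\eta)$, so (4) holds if $c_1$ is large enough. We have $8^q\ge\theta^{-3}$ and $w=O(q\theta^{-3/2})$, which gives (8). Finally, $\theta q\to0$ and $\theta q\ell_+\rho^2=O(\sqrt\theta)$ as $\eta\to0$, which gives (6). ∎

### C. A Multiscale Random Clock

We now turn to the publisher. A random clock hides where each entry goes, but it barely changes long sums of local statistics. We hide those sums with dummies whose distribution has a slowly varying random bias. Products of statistics at two or more locations survive, but their strength is of second order. They are local on a larger scale, so the same construction can be applied to them again.

The clock is built from a branching random walk. Attach independent standard Gaussians $\xi_v$ to the dyadic subintervals $v$ of $[2^k]$. For $\sigma>0$, set
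$$Z_j=\sum_{v\ni j}\xi_v,\qquad\Delta_j=\Big\lfloor\sigma\sum_{i\le j}Z_i\Big\rfloor.\tag{9}$$

**Lemma 2 (Joint Anti-Concentration).** *For every $q\ge1$ there is a function $\Psi\ge0$ on $[2^k]^q$ with*
$$\sum_{t}\Psi(t)\le\big(300\sqrt{k+1}/\sigma\big)^q$$
*and the following property. For all $j_0<\dots<j_q$ in $[2^k]$, with gaps $t_i=j_i-j_{i-1}$, and all integers $d_i$,*
$$\Pr\big(\Delta_{j_i}-\Delta_{j_{i-1}}=d_i\text{ for all }i\in[q]\big)\le\Psi(t_1,\dots,t_q).$$

*Proof.* Let $I_i=(j_{i-1},j_i]$. The sum of $Z_j$ over $I_i$ is $\langle a_i,\xi\rangle$, where $a_i(v)=|v\cap I_i|$. Each $I_i$ contains a dyadic interval $J_i$ of length at least $t_i/4$.

Reveal these sums in order of decreasing $t_i$, breaking ties from the left. The *neighbors* of $i$ are the nearest previously revealed intervals on its left and right, if they exist. Its *parent* is the neighbor revealed last. This defines the Cartesian tree of the gaps, an ordered binary tree for which there are at most $4^q$ possibilities.

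Let $\bar t_i$ be the length of the parent, or $2^k$ for the root, and put $u_i=1+\lfloor\log(\bar t_i/t_i)\rfloor$. Consider the $u_i$ smallest dyadic intervals containing $J_i$. Each has length at most $\bar t_i$, so it meets no previously revealed interval other than the neighbors. Their lengths sum to at most $2\bar t_i$.

Define a vector $\psi$ with entry 1 on these $u_i$ intervals. For each neighbor $i'$, choose the entry on $J_{i'}$ to make $\langle a_{i'},\psi\rangle=0$. This entry has magnitude at most $2\bar t_i/(t_{i'}/4)\le8$. Set all other entries to zero. Then $\psi$ is orthogonal to every previously revealed $a_{i'}$, and
$$\langle a_i,\psi\rangle\ge u_it_i/4,\qquad\|\psi\|_2^2\le u_i+128\le129u_i.$$

The conditional standard deviation of $\langle a_i,\xi\rangle$ is the distance from $a_i$ to the span of the earlier vectors. It is therefore at least $t_i\sqrt{u_i}/46$. Each constraint confines $\sigma\langle a_i,\xi\rangle$ to an interval of length 2. Hence we may take
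$$\Psi(t)=\prod_{i=1}^q\frac{37}{\sigma t_i\sqrt{u_i}}.$$

For a fixed tree, sum over the gaps from the leaves to the root. Since $\sum_{x<t\le2x}1/t\le1$ for every $x>0$, each sum of $1/(t_i\sqrt{u_i})$ over $t_i\le\bar t_i$ is at most $\sum_{u\le k+1}u^{-1/2}\le2\sqrt{k+1}$. The total is at most $(4\cdot37\cdot2\sqrt{k+1}/\sigma)^q$. ∎

### D. Masking With Biased Dummies

Let $\nu$ be a law on a finite set, and let $(f_\gamma)$ be finitely many functions that are centered under $\nu$. Choose $a>0$ with $a\sum_\gamma\|f_\gamma\|_\infty\le1$, and let $0<\varepsilon<1$.

Divide i.i.d. samples $\tilde X_1,\dots,\tilde X_M$ from $\nu$ into *cells* of $\ell$ consecutive samples. *Masking* acts independently on each cell. It first draws independent parameters $h_\gamma\in[-a,a]$ with density $\varphi(h)=a^{-1}\cos^2(\pi h/2a)$. It then replaces each sample, independently with probability $\varepsilon$, by a fresh draw from
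$$\nu(x)\Big(1+\sum_\gamma h_\gamma f_\gamma(x)\Big).$$
Call the resulting sequence $\bar X$. All these choices are independent of $\tilde X$.

**Lemma 3 (Masking).** *If the coefficients $c_{j,\gamma}$ are constant in $j$ on each cell, then*
$$\Big\|\mathbb E\Big[\sum_{j,\gamma}c_{j,\gamma}f_\gamma(\tilde X_j)\,\Big|\,\bar X\Big]\Big\|^2\le\frac{\pi^2}{a^2\varepsilon^2\ell}\sum_{j,\gamma}c_{j,\gamma}^2.$$

*Proof.* Consider one cell. Given $h$, its outputs are i.i.d. with law $\nu(x)(1+\varepsilon\langle h,f(x)\rangle)$. A replaced sample is independent of the output, and $f_\gamma$ is centered. Therefore
$$\mathbb E\Big[\sum_jf_\gamma(\tilde X_j)\,\Big|\,\bar X,h\Big]=\sum_j\frac{(1-\varepsilon)f_\gamma(\bar X_j)}{1+\varepsilon\langle h,f(\bar X_j)\rangle}=\frac{1-\varepsilon}\varepsilon\,\frac{\partial\ln\Pr(\bar X|h)}{\partial h_\gamma}.$$
Since $\varphi(\pm a)=0$, integration by parts in $h_\gamma$ gives
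$$\mathbb E\Big[\sum_jf_\gamma(\tilde X_j)\,\Big|\,\bar X\Big]=-\frac{1-\varepsilon}\varepsilon\,\mathbb E\Big[\frac{\varphi'(h_\gamma)}{\varphi(h_\gamma)}\,\Big|\,\bar X\Big].$$
Over all cells and all $\gamma$, the variables $\varphi'(h_\gamma)/\varphi(h_\gamma)$ are independent and centered, with variance $\pi^2/a^2$. The claim follows because conditional expectation is a contraction and each coefficient appears $\ell$ times in $\sum c_{j,\gamma}^2$. ∎

### E. Reducing the Leakage at One Scale

Fix an orthonormal basis $f_0=1,f_1,\dots,f_{|\mathfrak X|-1}$ of $L^2(p_X)$. A *monomial* $\alpha$ on $[N]$ is a set of positions $i$ with nonzero labels $\alpha_i$. Its degree $|\alpha|$ is the number of positions, and $\alpha+d$ is its translate by $d$. The products $f_\alpha(x)=\prod_if_{\alpha_i}(x_i)$ form an orthonormal basis of $L^2(p_X^N)$. We identify functions with their coefficient vectors.

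For a channel $W$ with input $X^N\sim p_X^N$ and output $O$, let $\mathbf G_W$ be the matrix of the quadratic form $F\mapsto\|\mathbb E[F(X^N)|O]\|^2$. Parallel independent uses of $W$ give tensor powers of $\mathbf G_W$. By Parseval's identity,
$$\operatorname{tr}\mathbf G_W=\sum_{x,o}\frac{\Pr(x,o)^2}{\Pr(x)\Pr(o)}.\tag{10}$$

**Definition 6 (Leakage Density).** The channel $W$ has *leakage density at most $g$ at weight $z\ge1$* if there is a symmetric matrix $\mathbf A\succeq\mathbf G_W$ such that $A_{\emptyset,\emptyset}=1$, $A_{\alpha,\beta}=0$ whenever $|\alpha|\ne|\beta|$, and
$$\sum_{d\in\mathbb Z}\omega(d)\le gN,\qquad\text{where}\quad\omega(d)=\sum_{\alpha\ne\emptyset}z^{|\alpha|}|A_{\alpha,\alpha+d}|.\tag{11}$$
Terms for which $\alpha+d$ leaves $[N]$ are zero.

A *mechanism of length $N$* is an oblivious random edit pattern on $N$ entries followed by the noise. We require that it use no replications and have a fixed output length at most $N$. Its cost is then at most $2N$.

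**Lemma 4 (Leakage Reduction).** *Let $W$ be a mechanism of length $N$, with expected cost at most $\bar cN$ and leakage density at most $g$ at weight $z\le2$. Let $1\le z'\le z$ and $\varepsilon>0$, and let $D,N'$ be positive integers with*
$$N\ge\max\Big(50,\frac1b,\frac1\varepsilon\Big),\quad N'\ge N^{32D},\quad\varepsilon\log N'\le1,\quad600\,g\log N'\le\varepsilon.\tag{12}$$
*Then there is a mechanism $W'$ of length $N'$ whose leakage density at weight $z'$ is at most*
$$N^{-3D}+2\Big(\frac{z'}z\Big)^Dg+\frac{2400\log N'}\varepsilon\,g^2.\tag{13}$$
*Its cost is bounded by a random variable with mean at most $(\bar c+27\varepsilon)N'$ and variance at most $4NN'$. Its pattern law depends only on that of $W$ and on $p_X,\varepsilon,D,N'$.*

*Proof.* **Construction.** By (12), $\varepsilon\le1/180$. Set
$$B=\Big\lfloor\frac{N'}{(1+10\varepsilon)N}\Big\rfloor\ge N^{30D},\qquad Q=\lceil\varepsilon B\rceil\ge N^{29D},\qquad\ell=N^{16D}.$$
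Let $M$ be the largest multiple of $\ell$ not exceeding $B-Q$.

Use (9) with $k=\lceil\log B\rceil$ and $\sigma=\varepsilon N/\sqrt{k+1}$. Then $k+1\le\log N'$, and each $\sigma Z_j$ has standard deviation $\varepsilon N$. Condition the clock on
$$\max_{j\le B}\sigma|Z_j|\le N/2,\qquad\sum_{j\le B}\sigma|Z_j|\le4\varepsilon NB.\tag{14}$$
The first event fails with probability at most $2Be^{-1/(8\varepsilon^2)}\le1/4$, since $B\le2^{1/\varepsilon}$. The second fails with probability at most $1/4$ by Markov's inequality. So the conditioning at most doubles any probability.

Let $\Gamma$ be the set of monomials on $[N]$ of degrees $1,\dots,D$. Since $|\mathfrak X|\le1/b\le N$, we have $|\Gamma|\le N^{2D}$ and $\|f_\gamma\|_\infty\le N^{D/2}$ for $\gamma\in\Gamma$. The mechanism $W'$ has four steps.

1. *Read.* For $j\in[B]$, put $o_j=\lceil4\varepsilon NB\rceil+(j-1)N+\Delta_j$. Block $j$ reads entries $o_j+1,\dots,o_j+N$. An entry already read by an earlier block is replaced by a fresh dummy drawn from $p_X$.
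2. *Shift.* Draw $u$ uniformly from $\{0,\dots,Q-1\}$. Keep blocks $u+1,\dots,u+M$, and call them $\tilde X_1,\dots,\tilde X_M$.
3. *Mask.* Apply the masking of Section III-D with $\nu=p_X^N$, the functions $(f_\gamma)_{\gamma\in\Gamma}$ and $a=N^{-3D}$.
4. *Recurse.* Apply $W$ independently to each block, and concatenate the results into $O$.

By (14), the offsets $o_j$ increase and all blocks lie within $[N']$. Thus $W'$ is a mechanism. For every value of the clock and shift, $\tilde X$ has i.i.d. entries with law $p_X$. In particular, it is independent of the clock and shift.

**Cost.** Step 1 inserts at most $\sum_j(\sigma|Z_j|+1)\le5\varepsilon NB$ dummies. Also $M\ge(1-3\varepsilon)B$ and $N'\le(1+12\varepsilon)NB$. Steps 1 and 2 therefore lose at most $20\varepsilon NB$ genuine entries, and cost at most $25\varepsilon N'$ in total.

Steps 3 and 4 add at most $2N$ for each replaced block, plus the cost of $W$ for each block. These are $M$ independent contributions in $[0,4N]$, each with mean at most $(2\varepsilon+\bar c)N$. Since $MN\le N'$, the claims about the cost follow.

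**Local terms.** Let $F$ be a centered function of the input, and put $\tilde F=\mathbb E[F|\tilde X]=\mathbf PF$. The entry $P_{\tilde\alpha,\alpha}$ is the probability that all positions of $\tilde\alpha$ are genuine and that their sources, with the same labels, form $\alpha$. Thus $\mathbf P$ preserves degree. Moreover, $\mathbb E[F|O]=\mathbb E[\tilde F|O]$.

Call a monomial of $\tilde X$ *local* if it lies in one block and has degree between 1 and $D$. Split $\tilde F$ into its local part and the rest:
$$\tilde F=\tilde F_{\rm loc}+\mathbf P_*F,\qquad\tilde F_{\rm loc}=\sum_{j\le M}\sum_{\gamma\in\Gamma}c_{j,\gamma}f_\gamma(\tilde X_j).$$
Here $\mathbf P_*$ is $\mathbf P$ with its empty and local rows set to zero.

Let $\boldsymbol\Pi$ be the projection onto those input monomials that are translates of members of $\Gamma$. There are at most $N'N^{2D}$ of them. Let $c^0_{j,\gamma}$, for $j\le B$, be the local coefficients of the conditional expectation of $F$ given the blocks of Step 1. They depend only on $\boldsymbol\Pi F$, so $\|c^0\|_2\le\|\boldsymbol\Pi F\|$. Step 2 gives
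$$c_{j,\gamma}=\frac1Q\sum_{u=0}^{Q-1}c^0_{j+u,\gamma},\qquad c_{j+1,\gamma}-c_{j,\gamma}=\frac{c^0_{j+Q,\gamma}-c^0_{j,\gamma}}Q.$$

Let $c^{\rm av}$ be obtained by averaging $c$ over each cell. Then $\|c^{\rm av}\|_2\le\|c^0\|_2$, and Cauchy–Schwarz within cells gives
$$\|c-c^{\rm av}\|_2^2\le\ell^2\sum_{j<M,\,\gamma}(c_{j+1,\gamma}-c_{j,\gamma})^2\le(2\ell/Q)^2\|c^0\|_2^2.$$
Apply Lemma 3 to $c^{\rm av}$ and contraction to $c-c^{\rm av}$. Since $O$ is generated from $\bar X$,
$$\|\mathbb E[\tilde F_{\rm loc}|O]\|\le\Big(\frac\pi{a\varepsilon\sqrt\ell}+\frac{2\ell}Q\Big)\|\boldsymbol\Pi F\|\le4N^{-4D}\|\boldsymbol\Pi F\|.\tag{15}$$

**Remaining terms.** The output $O$ can also be generated by applying $W$ to every $\tilde X_j$, and then replacing the selected outputs by outputs of dummy blocks. It is therefore a degraded version of the output of $W^{\otimes M}$. Since $0\preceq\mathbf G_W\preceq\mathbf A$,
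$$\|\mathbb E[\mathbf P_*F|O]\|^2\le\langle\mathbf P_*F,\mathbf A^{\otimes M}\mathbf P_*F\rangle.$$
Together with (15), this shows that $\mathbf G_{W'}\preceq\mathbf A'$, where
$$\mathbf A'=\boldsymbol\Pi_\emptyset+32N^{-8D}\boldsymbol\Pi+2\mathbf P_*^{\mathsf T}\mathbf A^{\otimes M}\mathbf P_*$$
and $\boldsymbol\Pi_\emptyset$ projects onto constants. This matrix preserves degree and has $A'_{\emptyset,\emptyset}=1$.

It remains to bound the sum (11) for $\mathbf A'$ at weight $z'$. The second term contributes at most $32N^{-8D}2^DN'N^{2D}\le N^{-3D}N'$.

To expand the third term, take two independent runs of Steps 1 and 2. Let $\tilde o_j$ and $\tilde o'_j$ be the offsets of the $j$th kept block in the two runs. A contribution to an entry $(\alpha,\alpha+d)$ comes from monomials $\tilde\alpha$ and $\tilde\beta$ whose sources in the two runs are $\alpha$ and $\alpha+d$.

The entry of $\mathbf A^{\otimes M}$ at $(\tilde\alpha,\tilde\beta)$ vanishes unless the two monomials have equal degrees in every block. Both runs preserve the order of genuine positions. Consequently, the part of $\tilde\beta$ in block $j$ is the translate of the part of $\tilde\alpha$ in block $j$ by $\tilde o_j-\tilde o'_j+d$. The monomials that occupy exactly the blocks $j_0<\dots<j_q$ thus contribute at most
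$$2\sum_d\mathbb E\prod_{i=0}^q\omega(\tilde o_{j_i}-\tilde o'_{j_i}+d).\tag{16}$$

For $q=0$, only degrees above $D$ occur, and the change of weight gains a factor $(z'/z)^D$. These terms total at most $2MgN(z'/z)^D$.

For $q\ge1$, sum (16) over the values $d_0,\dots,d_q$ of the arguments of $\omega$. The value $d_0$ determines $d$. Given the second run and the shift of the first, the other values prescribe $q$ consecutive increments of the first clock. By Lemma 2 and the conditioning (14), expression (16) is at most $4(gN)^{q+1}\Psi(t)$, where $t$ is the vector of gaps. At most $M$ sets of blocks have given gaps.

Put $x=300g\log N'/\varepsilon$, which is at most $1/2$ by (12). Since $300\sqrt{k+1}/\sigma\le300\log N'/(\varepsilon N)$, the terms with $q\ge1$ total at most
$$4MgN\sum_{q\ge1}x^q\le8xgN'.$$
Adding the three contributions and dividing by $N'$ proves (13). ∎

### F. Converse

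*Proof of Theorem 1(b).* Let $\eta$ be small. Set
$$\varepsilon_0=\eta/120,\qquad N_0=\lceil1/\varepsilon_0\rceil,\qquad g_0=2^{-90}\varepsilon_0/\log N_0.$$
By (3), we can choose $c_2$ so that $4\chi^2\le g_0$.

Let $W_0$ apply only the noise to $N_0$ entries. For one entry, the matrix $\mathbf G$ is the direct sum of 1 and a block of trace $\chi^2$. So $\mathbf G_{W_0}$ links only monomials with the same positions. With $\mathbf A=\mathbf G_{W_0}$ and $z=2$, the sum (11) equals $(1+2\chi^2)^{N_0}-1\le4\chi^2N_0$. Hence $W_0$ has leakage density at most $g_0$ at weight 2.

For $r\ge0$, define
$$D_r=2^{2r+10},\qquad N_{r+1}=N_r^{32D_r},\qquad z_r=2^{2^{-r}},$$
$$\varepsilon_{r+1}=2^{-2r-19}\varepsilon_r,\qquad g_{r+1}=2^{-4r-42}g_r.$$
Since $\log N_{r+1}=2^{2r+15}\log N_r$, we have
$$\varepsilon_r\log N_{r+2}=2^{32}\varepsilon_0\log N_0\le1,\qquad\frac{g_r\log N_{r+2}}{\varepsilon_r}=2^{-4r-58}.\tag{17}$$
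Also $N_r\ge\max(50,1/b,1/\varepsilon_r)$ and $g_r\ge N_r^{-2}$. These two bounds hold at $r=0$ for small $\eta$, and persist because $N_{r+1}/N_r\ge2^{4r+42}$.

Suppose that $W_r$ has length $N_r$ and leakage density at most $g_r$ at weight $z_r$. By (17), Lemma 4 applies with $\varepsilon_r$, $D_r$, $z'=z_{r+1}$ and any $N'\in[N_{r+1},N_{r+2}]$. The bound (13) is at most
$$g_r\big(2^{2-3D_r}+2^{1-2^{r+9}}+2^{-4r-46}\big)\le g_{r+1}.$$
Taking $N'=N_{r+1}$ defines $W_{r+1}$. By induction, every length $N'\in[N_{r+1},N_{r+2}]$ has a mechanism with leakage density at most $g_{r+1}$. Its cost is bounded by a random variable with mean at most $27N'\sum_i\varepsilon_i\le\eta N'/2$ and variance at most $4N_rN'$.

Given a large $n$, put $Q=\lceil\eta n/4\rceil$ and $N'=n-Q$. Choose $r$ with $N_{r+1}\le N'<N_{r+2}$. Draw $u$ uniformly from $\{0,\dots,Q-1\}$, keep entries $u+1,\dots,u+N'$, and apply the mechanism of length $N'$. Let $\mathbf A$ be its matrix from Definition 6, and let $u'$ be an independent copy of $u$. The matrix $\mathbf G$ of the whole channel satisfies
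$$\operatorname{tr}\mathbf G\le1+\mathbb E\sum_{\alpha\ne\emptyset}|A_{\alpha,\alpha+u-u'}|\le1+\frac{g_{r+1}N'}Q\le1+\frac{2^{-56}}{\log N'},\tag{18}$$
where the last step uses (17).

Since $N_r\le n^{1/32}$, Chebyshev's inequality shows that the pattern is $\eta$-admissible with probability $1-\delta_n$, where $\delta_n=O(n^{-1/2})$ for fixed $\eta$. Condition the pattern on admissibility. It remains independent of the data, and each joint probability of $(X^n,Y^K)$ grows by a factor of at most $1/(1-\delta_n)$.

The new mutual information is at most the divergence of the new joint law from the product of the old marginals. By Jensen's inequality, (10) and (18),
$$I(X^n;Y^K)\le\log\frac{\operatorname{tr}\mathbf G}{(1-\delta_n)^2}\le\frac1{\log n}$$
for large $n$. This proves (1).

Now draw all patterns independently, so that the seeds are independent of the databases and $\Theta_n$. By Pinsker's inequality, the law of a matching pair is within total variation $\delta=1/\sqrt{\log n}$ of the product of its marginals.

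Fix users $j\ne j'$, and replace their two published rows by independent draws from the output law. This changes the joint law by at most $2\delta$. In the modified experiment, the events $\hat\Theta_n(j)=\Theta_n(j)$ and $\hat\Theta_n(j)=\Theta_n(j')$ are equally likely by symmetry. In the original experiment, therefore,
$$\Pr\big(\hat\Theta_n(j)=\Theta_n(j)\big)\le\Pr\big(\hat\Theta_n(j)=\Theta_n(j')\big)+4\delta.$$
This also holds trivially for $j'=j$. Averaging over $j'$ and $j$ proves (2). ∎

## IV. Conclusion

For i.i.d. databases under memoryless noise, we have determined up to constant factors when an $\eta$ fraction of data-independent edits can make matching impossible. The threshold is $I(X;Y)\asymp\eta/\log(1/\eta)$. Below it, independent patterns built from a multiscale clock and biased dummies leave no scheme asymptotically better than guessing. Above it, and at every positive $I(X;Y)$ when dummies are forbidden, exponentially many users can be matched without seeds.

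The construction uses knowledge of $p_X$, and its constants are far from practical. By (1), a published row is informative about its particular source row only to someone who has side information such as the pattern. The existence of a sharp threshold constant, and the extension to rows with memory, remain open.
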